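# Bi-sparsity Pursuit from a Zero Start: Linear Convergence and Exact Recovery under Dense, Bounded, Random-Sign Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-sparsity pursuit denoises and clusters data from a union of subspaces through a non-convex self-representation program. Its existing analysis provides a correct local optimum under very sparse errors, but does not show that the algorithm recovers the data. We prove that its proximal gradient iteration, started at zero on clipped data and run with a geometrically increasing penalty, converges linearly to the exact clean data and identifies the exact clusters. We assume clusters of comparable size, drawn uniformly from spheres in incoherent subspaces that obey an affinity condition. The ambient dimension and the cluster sizes must exceed a large fixed power of the subspace dimension and the other model parameters. Under these assumptions, the clean matrix may have full rank, and any fixed fraction below one of the entries may carry bounded errors with random positions and signs. An adversary may also overwrite a small fraction of every row and column. A pipelined version gives a guarantee for streams with one iteration per frame.

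## 1. Introduction

Many high-dimensional data sets lie near a union of low-dimensional subspaces. Sparse subspace clustering [3] finds the groups in a clean data matrix $L\in\mathbb R^{m\times n}$ from the support of a solution of

$$\min_W\|W\|_{1,1}\quad\text{subject to}\quad LW=L,\quad \operatorname{diag}W=0. \tag{1}$$

When the observations $X=L+E$ have corrupted entries, the dictionary in (1) is itself unknown. Bian and Krim [2] therefore proposed bi-sparsity pursuit, also called RoSuRe:

$$\min_{W,E'}\|W\|_{1,1}+\lambda\|E'\|_{1,1}\quad\text{subject to}\quad (X-E')W=X-E',\quad \operatorname{diag}W=0. \tag{2}$$

Although the constraint is bilinear, first-order methods for (2) work well in experiments. Panahi, Bian, Krim and Dai [1] set out to explain this. They gave conditions under which the true errors belong to a local optimum, and proposed a sequential implementation. They left open a global convergence analysis, as well as random errors affecting a constant fraction of each row.

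We address both questions for large, well-sampled clusters with bounded random errors. In the model of Section 3.2, the iteration used in [1] recovers $L$ and the partition from $W=0$, $E'=0$, provided that its penalty grows geometrically at a suitable rate. It never changes a clean entry and never links two different clusters. The subspaces may together span $\mathbb R^m$.

### 1.1. Related Work

Self-representation with an unknown clean dictionary also appears in low-rank subspace clustering [5]. For (2), the paper [2] gives a sufficient condition for global optimality that quantifies over all perturbations of the data, and [1] studies local optimality. Neither result concerns the iterates. The analyses of robust subspace clustering in [6, 7, 8] control the affinity graph, and do not recover corrupted entries. Recovery guarantees for the $K$-subspaces iteration appear in [9], and an online form of the convex method is studied in [15]. We know of no earlier exact recovery theorem for an iteration that updates both variables of (2).

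For one low-rank matrix, principal component pursuit corrects a constant fraction of errors [10], and any fraction below one if their signs are random [11]. The non-convex algorithms of [12, 13] converge linearly under an error fraction that decreases with the rank. Local optimality for a factorized $\ell_1$ formulation is studied in [14].

We borrow several ideas. A geometric penalty is used in the algorithm of [2]. Lowering a threshold while keeping the estimated errors inside their true support follows [12]. Our sampling condition comes from matrix completion [16], and the comparison of a kernel matrix with its integral operator follows [17]. Our main new steps are a scalar description of the trajectory and a contraction argument for the coupled deviations from it.

## 2. Algorithmic Implementation

### 2.1. Quadratic Penalty with Continuation

Replace the bilinear constraint in (2) by the penalty $\frac\mu2\|(X-E')(I-W)\|_F^2$. Put

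$$L_t=X-E_t,\qquad G_t=I-W_t,\qquad R_t=L_tG_t.$$

Procedure $P$ of [1], with penalty $\mu_t$ at step $t$, is

$$W_{t+1}=\mathcal T^{\mathrm d}_{\eta/\mu_t}\big[W_t+\eta L_t^TR_t\big],\qquad E_{t+1}=\mathcal T_{\eta\lambda/\mu_t}\big[E_t+\eta R_tG_t^T\big]. \tag{3}$$

Here $\mathcal T_u$ is entrywise soft thresholding at level $u$, and $\mathcal T_u^{\mathrm d}$ also erases the diagonal. We start at $W_0=0$, $E_0=0$. We keep $\lambda$ and $\eta$ fixed and increase $\mu_t$ geometrically, taking one step for each value. A gradual increase is suggested in [1], although $\mu$ is fixed in the experiments there.

### 2.2. A Sequential Version

Divide a stream into batches of $n/2$ frames, and call each pair of consecutive batches a window. While the next batch arrives, run (3) on the last complete window, starting at zero and taking one step per arrival. After $n/2$ steps, output the denoised frames and the connected components of the graph of $W_t$. Match the components of successive windows through their common batch.

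This uses $O(mn^2)$ operations per frame and $O(mn+n^2)$ memory, with a delay of at most $3n/2$ frames. It differs from Algorithm 1 of [1], which deletes one sample at a time.

## 3. Convergence Guarantees

### 3.1. Previous Work: Local Optimality

The affinity $\operatorname{aff}(\mathcal L_k,\mathcal L_l)$ is the Euclidean norm of the vector of cosines of the principal angles between two subspaces. For random samples from $d$-dimensional subspaces, (1) makes no false connections when $\operatorname{aff}/\sqrt d\le 1/(C\log n)$ [4].

Theorem 1 of [1] asserts, under the same condition, that (2) has a local optimum with the true errors and no false connections. It assumes a constant number of subspaces whose sum has a well-spread orthogonal complement. It permits $O((n/\log n)^{1/4})$ errors per row.

### 3.2. Partially Probabilistic Guarantee with Dense and Adversarial Errors

**Data.** Let $\mathcal L_1,\dots,\mathcal L_K\subset\mathbb R^m$ be fixed subspaces of dimension $d\ge3$. Assume that their projectors satisfy $\|P_{\mathcal L_k}e_i\|^2\le\nu d/m$ for every standard basis vector $e_i$. Cluster $k$ has $N_k$ samples, and $n=\sum_kN_k$. The samples are $l_j=rv_j$, where the $v_j$ are independent and uniform on the unit spheres of their subspaces. Thus $s=r/\sqrt m$ is the root mean square of a clean entry.

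**Random errors.** Each entry is left clean with probability at least $\varepsilon\in(0,1]$, independently of $L$ and of the other entries. Every other entry receives an error of magnitude at most $Ms$, with an independent uniform sign. The magnitudes may depend on $L$ and on the error positions, but not on the signs.

**Adversarial errors.** After seeing all of this, an adversary overwrites entries with arbitrary values. It may change at most $\alpha m$ entries in each column and $\alpha N_k$ entries in each row of cluster $k$.

Let $\Omega$ be the set of positions affected by either kind of error, and fix

$$D\ge\max\{d,\ \nu,\ M,\ 1/\varepsilon,\ \log(mn)\}.$$

Let $X$ be the observed matrix clipped entrywise to $[-2Ds,2Ds]$. Since $|L_{ij}|\le Ds$, clipping affects only adversarial entries. The matrix $E=X-L$ is supported on $\Omega$ and satisfies $|E_{ij}|\le3Ds$.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Suppose that, for some $\Lambda\ge D^C$ and all $k\ne l$,*

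$$\min\{m,N_1,\dots,N_K,1/\alpha\}\ge\Lambda^7,\qquad \frac{\operatorname{aff}(\mathcal L_k,\mathcal L_l)}{\sqrt d}\le\frac{\varepsilon^2}{C\log n}. \tag{4}$$

*Suppose that $\eta$ and all the numbers $\eta N_kr^2/d$ lie in $[1/4,1]$. Run (3) from zero with*

$$\theta=c^2\varepsilon^2,\quad q=1-c\varepsilon,\quad h_t=\theta q^t,\quad \mu_t=\frac{\sqrt d}{r^2h_t},\quad \lambda=\frac{\Lambda s\sqrt d}{r^2}. \tag{5}$$

*Let $t_1$ be the first $t$ with $h_t\le\Lambda^{-1/2}$. With probability at least $1-n^{-10}$, the following statements hold for every choice of the adversary.*

1. *For all $t$, the matrix $E_t$ is supported on $\Omega$, and*
$$\max_{i,j}|(L_t-L)_{ij}|\le3\Lambda s\,\theta q^t.$$
2. *For all $t$, $(W_t)_{ij}=0$ whenever samples $i$ and $j$ belong to different clusters.*
3. *$W_t$ converges linearly to a matrix $W_\infty$ with $LW_\infty=L$. For $t_1\le t\le\infty$, the connected components of the support graph of $W_t$ are exactly the clusters.*

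**Corollary 1.** *Suppose that $w$ consecutive windows of a stream satisfy the hypotheses of Theorem 1 with the same parameters, and that every batch contains a sample from every subspace. With probability at least $1-wn^{-10}$, the method of Section 2.2 clusters all their frames correctly and recovers each entry within $3\Lambda s\,e^{-c\varepsilon n/2}$.*

The proofs are in Section 4.

### 3.3. Discussion

The step size condition can be met by rescaling the data whenever the cluster sizes differ by a factor of at most four. Entrywise accuracy $\sigma s$ takes $O(\varepsilon^{-1}\log(\Lambda/\sigma))$ iterations.

The number of subspaces enters (4) only through $\log n$. Independent uniformly random subspaces have $\nu=O(\log(mK))$ and normalized affinities $O(\sqrt{(d+\log K)/m})$ with high probability. For fixed $d$ and $M$ and large $m$, the theorem therefore covers $K=N_k=m$ with 99% of the entries corrupted. In this example $L$ has rank $m$. For fixed $d,\nu,M,\varepsilon$, the choice $\Lambda=D^C$ also allows $N_k/\operatorname{polylog}(mn)$ adversarial errors per row of each cluster.

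The proof explains how the iteration works. Until time $t_1$ it leaves $E_t=0$ and builds a soft-thresholded Gram matrix, whose blocks are close to the row space projectors of the clusters. After that, $W_t$ barely moves, and the error update performs matrix completion on the entries that exceed the falling threshold. The limit $W_\infty$ is dense within each cluster, and we do not claim that it is a local minimizer of (2).

There are restrictions. The exponent $C$ is large and unoptimized, so the regime $N_k=O(d)$ of [1] is not covered. The dense errors must be bounded, although $M$ may grow as a small power of $\min_k\{m,N_k\}$. If the clusters are found first, for example by thresholding correlations [7], the convex method of [11] can be applied to each, and it tolerates larger ranks and magnitudes. Our result concerns the coupled iteration itself, which uses no preliminary clustering or singular value decomposition.

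## 4. Technical Details of Convergence Analysis

We construct a reference trajectory, prove a deterministic guarantee, and then verify its conditions in the random model.

The constant $c$ is fixed first, small enough for the numerical inequalities below. We write $a\prec b$, or $a=O^*(b)$, if $|a|\le D^{C'}b$ for a constant $C'$ depending only on $c$. In particular, $C'$ does not depend on $t$ or $C$. Put

$$\delta=\Lambda^{-1/2},\qquad \tau_t=\lambda/\mu_t=\Lambda sh_t.$$

The constant $C$ is chosen last, so that $\sqrt\delta$ absorbs each of the finitely many factors $D^{C'}$ that occur. We have $t_1\ge1$ and $\delta/2\le h_{t_1}\le\delta$. Also $t_1\prec1$, because $\log\Lambda\le D$.

For an $n_1\times n_2$ matrix, let $\|A\|$ be the operator norm and define

$$|A|_{\rm col}=\sqrt{n_2}\max_j\|Ae_j\|,\qquad |A|_{\rm row}=|A^T|_{\rm col},\qquad |A|_\infty=\sqrt{n_1n_2}\max_{i,j}|A_{ij}|.$$

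Both $|A|_{\rm col}$ and $|A|_{\rm row}$ lie between $\|A\|_F$ and $|A|_\infty$. We repeatedly use

$$|AB|_\infty\le|A|_{\rm row}|B|_{\rm col},\qquad |AB|_{\rm col}\le\|A\|\,|B|_{\rm col}.$$

Unless stated otherwise, matrices are restricted to one cluster, of size $N$. Put $\gamma=\eta Nr^2/d\in[1/4,1]$, so that $d/4\le Nr^2\le4d$. Let $P_U$ project onto the subspace of the cluster and $P_V$ onto the row space of $L$. Then $|P_U|_{\rm row}$, $|L|_\infty$ and $|E|_\infty$ are all $O^*(1)$.

### 4.1. A Reference Trajectory

**The errors.** Define $H_0=E$ and

$$H_{t+1}=E-\mathcal T_{\eta\tau_t}[E-(1-\eta)H_t]. \tag{6}$$

Each entry of $H_t$ has the sign of the corresponding entry of $E$, and entrywise

$$|H_{t+1}|=\min\{|E|,\ (1-\eta)|H_t|+\eta\tau_t\}.$$

Hence $H_t=E$ for $t\le t_1$, because $\tau_t\ge3Ds$ in that range. The increasing map $y\mapsto((1-\eta)y+\eta)/q$ has its fixed point in $[1,2]$ and moves smaller nonnegative points upward. It follows that each entry of $|H_t|/\tau_t$ is nondecreasing in $t$ and at most $2$. In particular, $|H_t|_\infty\prec\min\{1,\Lambda h_t\}$.

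**The coefficients.** Put $x_{ij}=\sqrt d\langle v_i,v_j\rangle$. Let $x$ have the law of $x_{ij}$ for two distinct samples of one cluster. It is symmetric, $|x|\le\sqrt d$, $\mathbb Ex^2=1$, and its density is at most $1/2$. For a function $f$, let $[f]$ be the symmetric matrix with zero diagonal and off-diagonal entries $(\sqrt d/N)f(x_{ij})$.

Starting at $\psi_0=0$, define up to time $t_1$

$$\beta_t=1-\mathbb E[x\psi_t(x)],\qquad \psi_{t+1}(x)=\mathcal T_{\gamma h_t}[\psi_t(x)+\gamma\beta_tx]. \tag{7}$$

**Lemma 1.** *For $t\le t_1$, we have $0\le\beta_t\le h_t/\theta$ and $|\psi_t(x)|\le2|x|$. Moreover, $\beta_{t_1}\le3h_{t_1}$ and $\psi_{t_1}=a\mathcal T_z$, where $|a-1|\le c\varepsilon$ and $\theta/8\le z\le2c\varepsilon$.*

*Proof.* Put $\rho_t=\beta_t/h_t$, and let $f_t(x)$ be $(\psi_t(x)+\gamma\beta_tx)/(\gamma h_t)$ clipped to $[-1,1]$. Then

$$q\rho_{t+1}=(1-\gamma)\rho_t+\gamma\mathbb E[xf_t(x)].$$

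By induction, $\rho_t\ge0$, and $\psi_t,f_t$ are odd and nonnegative for $x\ge0$. Since $\mathbb E[xf_t]\le1$ and $q\ge7/8$, we get $(\rho_{t+1}-2)_+\le q(\rho_t-2)_+$. Thus $\rho_1\le\rho_0=1/\theta$ and $\rho_{t_1}\le2+\delta/\theta^2\le3$.

Suppose that $\rho_t\le\rho_{t-1}$ and $x\ge0$. Either $f_{t-1}(x)=1$, or $\psi_t(x)=0$ and $f_t(x)\le\rho_tx\le f_{t-1}(x)$. In both cases $f_t(x)\le f_{t-1}(x)$, so $\rho_{t+1}\le\rho_t$. Hence $\rho_t$ is nonincreasing.

For $x\ge0$, the increments $\gamma h_t(\rho_tx-1)$ therefore remain nonpositive once they become nonpositive. This gives

$$\psi_t(x)=\mathcal T_{b_t}[a_tx],\qquad a_t=\gamma\sum_{u<t}\beta_u,\qquad b_t=\gamma\sum_{u<t}h_u.$$

Write $a=a_{t_1}$ and $b=b_{t_1}$. Then $\theta/4\le b\le c\varepsilon$ and $a-b\le1-\beta_{t_1}\le a$. The claims follow with $z=b/a$, using $a_t\le a$. ∎

Put $\Psi=[\psi_{t_1}]$. For $t\ge t_1$, continue the sequence $\beta_t$ by

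$$g_t(x)=(\beta_tx-h_t\operatorname{sgn}x)\mathbf 1_{|x|>z},\qquad \beta_{t+1}=\beta_t-\gamma\mathbb E[xg_t(x)]. \tag{8}$$

The bounds $0\le\beta_t\le3h_t$ persist, since $0\le\beta_{t+1}\le(1-\gamma+\gamma z^2)\beta_t+\gamma h_t$.

Finally, put $z'=z+12\sqrt d\,\delta/(c\varepsilon)$. Let $\mathcal F$ consist of $\psi_0,\dots,\psi_{t_1}$, $x\mathbf 1_{|x|>z}$ and $\operatorname{sgn}(x)\mathbf 1_{|x|>z}$. These functions are deterministic.

### 4.2. Deterministic Guarantee

Let $\mathbb T=\{P_UA+BP_V\}$, where $A,B$ range over $m\times N$ matrices. Write $\mathcal P_{\mathbb T}$ and $\mathcal P_\Omega$ for the orthogonal projections onto $\mathbb T$ and onto the matrices supported on $\Omega$. Put

$$\Sigma_j=\frac dN\sum_{i\ne j,\ |x_{ij}|>z}v_iv_i^T.$$

**Theorem 2.** *With the parameters above, the three conclusions of Theorem 1 hold under the following conditions.*

**(A1) Regular samples.** *In each cluster, for all $j$ and $f\in\mathcal F$,*

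$$\Big\|\frac dN\sum_iv_iv_i^T-P_U\Big\|\le\delta^2,\qquad \big|L[f]-\mathbb E[xf]L\big|_\infty\le\delta^2,$$

$$\|\Sigma_j-P_U\|\le3z,\qquad \|\Psi-P_V\|\le5c\varepsilon.$$

*At most $2(z'-z)N$ indices $i$ have $z<|x_{ij}|\le z'$, and at most $N/4$ have $|x_{ij}|\le z'$.*

**(A2) Enough clean entries.** *In each cluster, $\|\mathcal P_\Omega\mathcal P_{\mathbb T}\|^2\le1-\varepsilon/4$.*

**(A3) Cancellation.** *For all $t$, each cluster has $\|H_t\|\le\delta^2h_t$ and $|H_t\Psi|_\infty\le\delta^2h_t$. For all samples $i,j$ in the whole data set,*

$$|\langle l_i,H_te_j\rangle|\le\delta^2h_tr^2,\qquad |\langle H_te_i,H_te_j\rangle|\le\delta^2h_tr^2,$$

*where the second bound is required only for $i\ne j$.*

**(A4) Separation.** *$|x_{ij}|\le\theta/2$ for samples in different clusters.*

We first run (3) on each cluster separately, and then show that the full iteration coincides with these runs. The deviations from the reference trajectory are

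$$Q_t=LG_t-\beta_tL,\qquad Y_t=L_t-L-H_t.$$

Note that $Q_t=P_UQ_t$, so $|Q_t|_\infty\prec|Q_t|_{\rm col}$. The following lemma will control the deviations. Put $\|(Q,Y)\|_*^2=\|Q\|_F^2/\gamma+\|Y\|_F^2/\eta$.

**Lemma 2.** *Assume (A2). Let $Q=P_UQ$, $Y=\mathcal P_\Omega Y$ and $\Pi\in\{0,P_V\}$. Define*

$$Q^+=(1-\gamma)Q-\gamma P_UY(I-\Pi),\qquad Y^+=(1-\eta)Y+\eta\mathcal P_\Omega\big(Y\Pi-Q(I-\Pi)\big).$$

*Then $\|(Q^+,Y^+)\|_*\le(1-\varepsilon/32)\|(Q,Y)\|_*$.*

*Proof.* The matrices $Y\Pi$ and $Q(I-\Pi)$ are orthogonal and belong to $\mathbb T$. Hence

$$\|\mathcal P_\Omega(Y\Pi-Q(I-\Pi))\|_F^2\le\|Y\Pi\|_F^2+(1-\varepsilon/4)\|Q\|_F^2.$$

Also,

$$\|Y\Pi\|_F^2+\|P_UY(I-\Pi)\|_F^2\le\|\mathcal P_{\mathbb T}Y\|_F^2\le(1-\varepsilon/4)\|Y\|_F^2.$$

Convexity of the squared norm and $\gamma,\eta\ge1/4$ now give

$$\|(Q^+,Y^+)\|_*^2\le\|(Q,Y)\|_*^2-\frac\varepsilon4\big(\|Q\|_F^2+\|Y\|_F^2\big)\le\Big(1-\frac\varepsilon{16}\Big)\|(Q,Y)\|_*^2.\qquad∎$$

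#### 4.2.1. First Phase: Learning the Representation

Put $\Theta_t=W_t-[\psi_t]$. We claim that

$$E_t=0,\qquad Y_t=0,\qquad |\Theta_t|_\infty+|Q_t|_\infty\prec\delta^2\qquad(t\le t_1). \tag{9}$$

Suppose that $E_u=0$ and $|\Theta_u|_\infty\le1$ for all $u\le t$, where $t<t_1$. Then $|W_t|_\infty\prec1$ and $|XG_tG_t^T|_\infty\prec1$. Since $\sqrt{mN}\,\tau_t\ge\Lambda h_t/2\ge1/(2\delta)$, the error update gives $E_{t+1}=0$.

By (A3) at time zero, $X^TX-L^TL$ is a diagonal matrix with entries $O^*(1/N)$, plus a matrix of size $O^*(\delta^2)$ in $|\cdot|_\infty$. Thus the off-diagonal parts of $X^TXG_t$ and $L^TLG_t$ differ by $O^*(\delta^2)$ in that norm. In the same norm, (A1) gives

$$LG_t=\beta_tL-L\Theta_t+O^*(\delta^2). \tag{10}$$

Recursion (7) says that $[\psi_{t+1}]=\mathcal T^{\mathrm d}_{\eta/\mu_t}\big([\psi_t]+\eta\beta_tL^TL\big)$. Off the diagonal, the argument of the threshold in (3) exceeds this argument by $(I-\eta L^TL)\Theta_t+O^*(\delta^2)$. Thresholding is entrywise 1-Lipschitz, and $\|I-\eta L^TL\|\le1$ by (A1). Therefore

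$$|\Theta_{t+1}|_{\rm col}\le|\Theta_t|_{\rm col}+O^*(\delta^2),\qquad |\Theta_{t+1}|_\infty\le|\Theta_t|_\infty+O^*\big(|\Theta_t|_{\rm col}+\delta^2\big).$$

Summing over at most $t_1\prec1$ steps gives $|\Theta_{t+1}|_\infty\prec\delta^2$, which closes the induction. Together with (10) and $H_t=E$, this proves (9).

#### 4.2.2. Second Phase: Removing the Errors

Put $\omega_t=(N/\sqrt d)W_t$. We prove by induction on $t\ge t_1$ that $Y_t$ is supported on $\Omega$ and

$$|Q_t|_{\rm col}+|Y_t|_{\rm col}\le\sqrt\delta\,h_t,\qquad |Y_t|_\infty\le\Lambda\sqrt\delta\,h_t, \tag{11}$$

$$|(\omega_t)_{ij}-\psi_{t_1}(x_{ij})|\le\delta+5\sqrt d\sum_{t_1\le u<t}h_u\qquad(i\ne j). \tag{12}$$

These statements hold at $t_1$ by (9). The right side of (12) is less than $(z'-z)/2$, even for $t=\infty$.

Assume the statements through time $t$, and omit the subscript $t$. Then

$$|W-\Psi|_\infty\prec\delta,\qquad |W|_\infty\prec1,\qquad \|W-P_V\|\le6c\varepsilon.$$

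For $B\in\{W,W^T,WW^T\}$, condition (A3) yields

$$|HB|_{\rm col}\prec\delta^2h,\qquad |HB|_\infty\prec\Lambda\delta h. \tag{13}$$

The first bound uses $\|H\|$. For the second, write $HW=H\Psi+H(W-\Psi)$, and similarly for $W^T$.

**Step 1: the gradient in $W$.** Put $S=Q+YG$. Then $|S|_{\rm col}\prec\sqrt\delta h$ and

$$R=\beta L+S+HG. \tag{14}$$

Off the diagonal, $(L+H+Y)^TR$ equals $\beta L^TL+L^TS+J$, where $J$ is the off-diagonal part of

$$\big\{L^THG+\beta H^TL+H^THG+Y^T(\beta L+S-HW)\big\}+H^TS+Y^TH.$$

The off-diagonal part of the expression in braces is $O^*(\delta h)$ in $|\cdot|_\infty$, by (A3), (11), (13) and $h\le\delta$. The last two terms are $O^*(\sqrt\delta h)$ in $|\cdot|_\infty$, because $|H|_{\rm col}\prec1$. They also satisfy

$$|H^TS|_{\rm col}\le\|H\|\,|S|_{\rm col},\qquad \|Y^TH\|_F\le\|Y\|_F\|H\|,\qquad |Y^TH|_{\rm col}\prec\|Y\|_F.$$

Consequently,

$$\|J\|_F\prec\delta h,\qquad |J|_{\rm col}\prec\delta h+\|Y\|_F,\qquad |L^TS+J|_\infty\prec\sqrt\delta h. \tag{15}$$

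**Step 2: the update of $Q$.** By (15), for $i\ne j$,

$$(\omega_{t+1})_{ij}=\mathcal T_{\gamma h}\big[\omega_{ij}+\gamma(\beta x_{ij}+\xi_{ij})\big],\qquad |\xi_{ij}|\le h/8.$$

Each entry moves by at most $5\sqrt d\,h$, which proves (12) at $t+1$. There are three kinds of pairs.

- If $|x_{ij}|>z'$, then $|\psi_{t_1}(x_{ij})|>(z'-z)/2$. By (12), the new entry is nonzero and has the sign of $x_{ij}$. The threshold therefore subtracts exactly $\gamma h\operatorname{sgn}x_{ij}$.
- If $|x_{ij}|\le z$, then $|\beta x_{ij}|\le h/2$. The entry is $O^*(\delta^2)$ at time $t_1$, so it is zero at every later time.
- The remaining pairs account for $O^*(\delta N)$ entries per column.

Let $\mathbf 1_z$ be the indicator matrix of $\{i\ne j:|x_{ij}|>z\}$, and let $\circ$ denote the entrywise product. It follows that

$$W_{t+1}-W=\gamma[g_t]+\eta\,\mathbf 1_z\circ(L^TS+J)+\Delta,$$

where each column of $\Delta$ has $\ell_1$ norm $O^*(\delta h)$. Thus $|L\Delta|_{\rm col}\prec\delta h$.

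Column $j$ of $\eta L(\mathbf 1_z\circ L^TS)$ is $\gamma\Sigma_jSe_j$. Multiplying the last display by $L$, and using (8), (15) and (A1), we obtain

$$Q_{t+1}=(1-\gamma)Q-\gamma P_UYG+\gamma\Gamma+F, \tag{16}$$

where $\Gamma e_j=(P_U-\Sigma_j)Se_j$ and

$$\|\Gamma e_j\|\le6c\varepsilon\|Se_j\|,\qquad \|F\|_F\prec\delta h,\qquad |F|_{\rm col}\prec\delta h+\|Y\|_F.$$

**Step 3: the update of $Y$.** Put $A=I-GG^T=W+W^T-WW^T$. Then $|A|_\infty\prec1$ and $\|A-P_V\|\le13c\varepsilon$. By (14),

$$RG^T=H+Y-YA+QG^T+F',\qquad F'=\beta LG^T-HA.$$

Since $\Psi$ is symmetric,

$$LG^T=L(I-\Psi)-L(W-\Psi)^T.$$

Both terms are $O^*(\delta)$ in $|\cdot|_\infty$, the first by (A1) and $\beta_{t_1}\le3\delta$. This is the key cancellation: the shrinkage bias $\beta L$ is of order $h$, but it contributes only $O^*(\delta h)$ to the error update. With (13), we get

$$|F'|_{\rm col}\prec\delta h,\qquad |F'|_\infty\prec\Lambda\delta h.$$

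Outside $\Omega$, the matrices $H$, $Y$ and $E_t$ vanish. Moreover, $|{-YA}+QG^T+F'|_\infty\prec\Lambda\sqrt\delta h$. The entries of $RG^T$ outside $\Omega$ are therefore smaller than $\tau$ in magnitude, so $E_{t+1}$ and $Y_{t+1}$ vanish there. On $\Omega$, comparison of the thresholds in (3) and (6) gives the entrywise inequality

$$|Y_{t+1}|\le\big|(1-\eta)Y+\eta\mathcal P_\Omega(YA-QG^T-F')\big|. \tag{17}$$

**Step 4: contraction.** Relations (16) and (17) hold at all times $u\in[t_1,t]$, with the same implicit constants. Put $p=1-\varepsilon/64$, and take $c\le1/128$, so that $q-p\ge\varepsilon/128$. Summing a geometric series shows that, for $y_u\ge0$ and $b>0$,

$$y_{t_1}\prec bh_{t_1},\quad y_{u+1}\le py_u+O^*(bh_u)\quad\Longrightarrow\quad y_u\prec bh_u\quad(t_1\le u\le t+1), \tag{18}$$

uniformly in $t$. We apply this in four norms, in order. The initial bounds come from (9).

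*Frobenius norm.* In (16) and (17), replace $W$ by $P_V$ and delete $\Gamma,F,F'$. This gives the map of Lemma 2 with $\Pi=P_V$. The change in the $*$-norm is at most $C_0c\varepsilon\|(Q,Y)\|_*+O^*(\delta h)$, where $C_0$ is numerical and independent of $c$. Taking $C_0c\le1/64$, we obtain

$$\|Q_u\|_F+\|Y_u\|_F\prec\delta h_u.$$

*Column norm.* By this bound, $YW$, $YA$, $QW^T$ and $F$ are $O^*(\delta h)$ in $|\cdot|_{\rm col}$, as is $F'$. After deleting them and $\Gamma$, each column follows the map of Lemma 2 with $\Pi=0$. The lemma applies to a single column by setting all other columns to zero. The term $\Gamma$ again increases the contraction factor by at most $C_0c\varepsilon$. Hence

$$|Q_u|_{\rm col}+|Y_u|_{\rm col}\prec\delta h_u.$$

*Row norm.* Condition (A2), applied to a matrix with one nonzero row, gives $\|yP_V\|\le(1-\varepsilon/8)\|y\|$ for every row $y$ of $Y$. Taking $13c\le1/16$, we get $\|yA\|\le(1-\varepsilon/16)\|y\|$. Since $|QG^T+F'|_\infty\prec\Lambda\delta h$, relations (17) and (18) give $|Y_u|_{\rm row}\prec\Lambda\delta h_u$.

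*Entrywise norm.* Now $|YA|_\infty\prec\Lambda\delta h$. Since $1-\eta\le p$, one more use of (17) and (18) gives $|Y_u|_\infty\prec\Lambda\delta h_u$.

At $u=t+1$, these estimates improve (11) by a factor $O^*(\sqrt\delta)$. This closes the induction.

#### 4.2.3. Reassembling the Clusters

Place the separate runs side by side, with $W_t$ block diagonal. Let $i$ and $j$ belong to different clusters. By (9), (11), (14) and (A3), at every time,

$$L_te_i=l_i+H_te_i+O^*(r\sqrt\delta h_t),\qquad R_te_j=\beta_tl_j+H_te_j+O^*(r\sqrt\delta h_t)$$

in Euclidean norm. Here $\beta_t$ belongs to the cluster of $j$. The columns of $H_t$ have norm $O^*(r)$. Using (A3), (A4) and $\beta_t\le h_t/\theta$, we find

$$|\langle L_te_i,R_te_j\rangle|\le\frac{r^2h_t}{2\sqrt d}+O^*(r^2\sqrt\delta h_t)<\frac1{\mu_t}.$$

Thus (3) leaves every coefficient between clusters at zero. When $W_t$ is block diagonal, all other updates decouple. By induction, the full iteration equals the separate runs, which proves conclusion 2.

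Conclusion 1 follows from $L_t-L=H_t+Y_t$. Both terms are supported on $\Omega$, and their entries are at most $2\tau_t$ and $\tau_t$ in magnitude.

For $t\ge t_1$, the entries of $\omega_t$ move by at most $5\sqrt d\,h_t$ per step, so $W_t$ converges linearly. Since $LG_t=\beta_tL+Q_t\to0$, the limit satisfies $LW_\infty=L$. By (12), every pair within a cluster with $|x_{ij}|>z'$ is an edge for $t_1\le t\le\infty$. By (A1), each vertex then has more than $N/2$ neighbors in its cluster, so the cluster is connected. This proves Theorem 2. ∎

### 4.3. Final Step in the Proof of Theorem 1

We verify (A1)–(A4) with three standard inequalities.

- Independent centered Hilbert space vectors with $\|\xi_i\|\le b_i$ satisfy $\|\sum_i\xi_i\|\le u(\sum_ib_i^2)^{1/2}$, except with probability $2e^{-u^2/2}$ [18].
- An $m\times N$ matrix with independent uniform signs and fixed magnitudes at most $2$ has norm at most $2u\sqrt{m+N}$, except with probability $(m+N)e^{-u^2/2}$ [19].
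- Consider independent positive semidefinite operators of norm at most $b$ in dimension $n_1$. If their sum has mean at least $\varepsilon I$, it is at least $\varepsilon I/2$, except with probability $n_1e^{-\varepsilon/(8b)}$ [19].

We take $u=10\sqrt D$ and apply the first two inequalities at most $(mn)^{10}$ times. Their total failure probability is below $n^{-20}$. By (4), the quantities $m^{-1/2}$, $N^{-1/2}$ and $\alpha$ are at most $\delta^7$.

**Condition (A1).** We use the first inequality, conditioning on $v_j$ where appropriate. Each empirical average below is then within $O^*(\delta^7)$ of its population value. Rotational symmetry gives

$$\mathbb E[d\,v_iv_i^T]=P_U,\qquad \mathbb E[\sqrt d\,f(x_{ij})v_i\mid v_j]=\mathbb E[xf]\,v_j.$$

This proves the first two bounds. For the second, the columns lie in the subspace, so $|P_U|_{\rm row}\prec1$ converts a column bound into an entrywise bound.

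The density bound gives $\Pr(y<|x|\le y')\le y'-y$ for $0\le y\le y'$, which proves the two counting claims. The matrix $\mathbb E[d\,v_iv_i^T\mathbf 1_{|x_{ij}|\le z}\mid v_j]$ has eigenvalue at most $z^2$ along $v_j$. Its other $d-1$ eigenvalues on the subspace are equal and sum to at most $dz$. Its norm is therefore at most $2z$. Since $z\ge\theta/8$, the bound on $\Sigma_j$ follows.

It remains to bound $\Psi-P_V$. Let $\chi(x)$ be $x$ clipped to $[-z,z]$, so that $\Psi=a([x]-[\chi])$. The first bound in (A1) gives $\|[x]-P_V\|\le\delta^2+d/N$.

Let $\mathcal K$ be the integral operator with kernel $\chi(\sqrt d\langle v,v'\rangle)$ on the unit sphere of the subspace, with its uniform probability measure. Its Hilbert–Schmidt norm is at most $z$. It annihilates constants and acts as a scalar on each space of spherical harmonics. Each such space of positive degree has dimension at least $d$. Hence $\|\mathcal K\|^2\le z^2/d$.

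Put $\phi_j=\chi(\sqrt d\langle\cdot,v_j\rangle)$. Conditioning on $v_i,v_j$ gives

$$([\chi]^2)_{ij}=\frac dN\big(\langle\phi_i,\phi_j\rangle+O^*(\delta^7)\big).$$

The matrix $(\langle\phi_i,\phi_j\rangle/N)_{ij}$ has the same norm as $N^{-1}\sum_j\phi_j\otimes\phi_j$. This operator is within $O^*(\delta^7)$ of its mean $\mathcal K^2$ in Hilbert–Schmidt norm. Thus $\|[\chi]\|\le z+\delta$, and Lemma 1 gives $\|\Psi-P_V\|\le5c\varepsilon$.

**Condition (A2).** Condition on $L$ satisfying (A1). Then $\|P_Ve_j\|^2\le2d/N$, and

$$\|\mathcal P_{\mathbb T}(e_ie_j^T)\|_F^2\le\frac{\nu d}m+\frac{2d}N\prec\delta^{14}.$$

Apply the third inequality on $\mathbb T$ to the rank-one operators associated with the positions left clean by the random errors. Except with probability $n^{-20}$ over all clusters, these positions carry at least $\frac\varepsilon2\|Z\|_F^2$ of the squared norm of every $Z\in\mathbb T$.

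Write $Z$ as the orthogonal sum $P_UZ+(I-P_U)ZP_V$. Column by column, the adversarial positions carry at most a fraction $\alpha\nu d$ of the squared norm of the first term. Row by row, they carry at most a fraction $2\alpha d$ of that of the second. By Cauchy–Schwarz, they carry at most $\alpha(\nu+2)d\|Z\|_F^2\le\frac\varepsilon4\|Z\|_F^2$ for $Z$ itself. This proves (A2).

**Condition (A3).** Let $H_t^\circ$ be defined by (6) from the random errors alone. Condition on everything except their signs. The magnitudes of the entries of $H_t^\circ/\tau_t$ are then fixed and nondecreasing in $t$, and their sum is at most $2mn$. So there are at most $2(mn)^2+1$ times, chosen independently of the signs, whose matrices approximate every $H_t^\circ/\tau_t$ entrywise within $1/(mn)$.

Apply the first two inequalities at these times. Using $|\Psi_{ij}|\le2d/N$, we obtain for all $t$ and $\bar H=H_t^\circ/\tau_t$

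$$\|\bar H\|\prec\delta^7\sqrt{mN},\qquad \max_{i,j}|(\bar H\Psi)_{ij}|\prec\delta^7$$

within each cluster, and

$$|\langle v_i,\bar He_j\rangle|\prec\delta^7\sqrt m,\qquad |\langle\bar He_i,\bar He_j\rangle|\prec\delta^7m$$

over the whole data set, the last bound for $i\ne j$.

The matrix $H_t/\tau_t$ differs from $\bar H$ only at adversarial positions, and by at most $4$ at each. The four quantities therefore change by at most $4\alpha\sqrt{mN}$, $8\alpha d$, $4\alpha\sqrt{\nu dm}$ and $16\alpha m$, respectively. The first of these estimates is the Schur test. Hence the same bounds hold for $H_t/\tau_t$, for every adversary. Rescaling by $\tau_t=\delta^{-2}h_tr/\sqrt m$ gives (A3) with $O^*(\delta^3)$ in place of $\delta^2$, which suffices.

**Condition (A4).** This is the usual affinity estimate [4]. Let $v_i\in\mathcal L_l$ and $v_j\in\mathcal L_k$, and write $\mathrm{aff}$ for the affinity of these subspaces. As a function of $v_j$, the norm $\|P_{\mathcal L_l}v_j\|$ has mean at most $\mathrm{aff}/\sqrt d$ and Lipschitz constant at most $\mathrm{aff}$. Apply concentration on the sphere first to $v_j$ and then to $v_i$. For an absolute constant $C_1$,

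$$|x_{ij}|\le C_1\sqrt{\log n}\,\|P_{\mathcal L_l}v_j\|\le C_1^2\log n\cdot\frac{\mathrm{aff}}{\sqrt d},$$

except with probability $n^{-13}$. By (4), this is at most $\theta/2$ when $C$ is large.

A union bound gives (A1)–(A4) with probability at least $1-n^{-10}$. Theorem 2 now proves Theorem 1. ∎

*Proof of Corollary 1.* Apply Theorem 1 to each window at time $n/2$, which exceeds $t_1$ because $t_1\prec1$ and $n\ge\Lambda^7$. A union bound gives the stated accuracy and the correct partition in all windows. Every cluster meets the batch shared by two successive windows, so the matching of components is also correct. ∎

## 5. Conclusion

For large clusters sampled uniformly from incoherent, separated subspaces, the bi-sparsity iteration with geometric continuation recovers the data and the partition from a zero start. This holds at full rank, under dense bounded errors with random positions and signs, and under a small additional fraction of arbitrary errors. Three cases remain open: cluster sizes proportional to the subspace dimension, dense errors of unbounded magnitude, and the sequential algorithm of [1] with single-sample deletions.
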